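\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Normal Approximation Fails for the Slotted Diffusion-Based Molecular Timing Channel with an Initially Empty Medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the diffusion-based molecular timing (DBMT) channel with identical particles that never degrade. One particle is released per slot, and each slot ends with a guard interval of any fixed positive length. For every error probability, the logarithm of the largest code size over $n$ slots is characterized up to $o(\sqrt n)$, with coefficients given as limits of finite-length quantities. If the medium has been in use indefinitely, the classical normal approximation holds, with positive and finite dispersion. If the medium is initially empty, it fails: the capacity is the same, but the $\sqrt n$ term is strictly larger at every error probability. In particular, at rate equal to capacity the optimal error probability tends to a limit strictly between $0$ and $1/2$.
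\end{abstract}

\section{Introduction}

In molecular communication, a message is carried by particles that travel through a fluid \cite{gohari}. We consider messages encoded in the {\em release times} of particles that move by diffusion alone. Two features make this channel hard to analyze. The particles are indistinguishable and overtake each other, unlike packets in a single-server queue \cite{av}. Moreover, their delay is L\'evy distributed and has infinite mean, so that on the order of $\sqrt n$ particles are still on their way after $n$ transmissions.

Farsad, Murin, Eckford and Goldsmith \cite{source} asked how such a channel can be used sequentially, and at what rate per second. They obtained a memoryless model, and bounds on its capacity, by assuming that every particle is destroyed after a lifetime equal to the guard interval. The resulting rate tends to zero as the lifetime grows \cite[Remark 5]{journal}. For particles that do not degrade, Eckford \cite{eckford} expressed the likelihood as a permanent and gave sequences of bounds on the mutual information. Rose and Mian \cite{rose} bounded the capacity for delays of finite mean. Hsieh and Yeh \cite{hsieh} proved coding theorems when reordering is essentially local, as it is under a drift.

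A finer question is how many messages $M^*(n,\varepsilon)$ can be sent in $n$ slots with error probability $\varepsilon$. For discrete memoryless channels the answer is the {\em normal approximation} \cite{strassen,hayashi,ppv}:
\begin{align}
\log M^*(n,\varepsilon)=n\C+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n), \label{eq:normal}
\end{align}
where the dispersion $V_\varepsilon$ takes one value for $\varepsilon<1/2$ and one for $\varepsilon>1/2$. The same law holds for the Gilbert--Elliott channel \cite{ge} and the continuous-time Poisson channel \cite{sakai}. Other laws can arise when a general state process is imposed on the channel \cite{tt}. We are not aware of a second-order result for the DBMT channel with reordering.

In this work we keep the signaling scheme of \cite{source}, with one particle per slot, a positive guard interval and no feedback, and we remove the finite lifetime. We show that \eqref{eq:normal} holds if the medium is loaded with the particles of an infinite past, and that it is {\em false} if the medium is initially empty. We also find the law that replaces it. Its coefficients are defined by limits and are not evaluated in closed form.

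One might expect the particles that miss the decoding deadline to cause a loss of order $\sqrt n$. Instead there is a gain. A very late particle acts essentially as noise, and an empty medium spares the receiver on the order of $\sqrt n$ noise arrivals. Because the L\'evy tail has exponent exactly $1/2$, this effect has the same order as the Gaussian fluctuations.

The proof has three parts. First, we cut time into blocks, as Dobrushin did for synchronization errors \cite{dobrushin}, and treat late particles as a Poisson background, in the spirit of the approximate channels of \cite{eckford}. Although about $\sqrt\ell$ particles cross the boundary of a block of length $\ell$, the error in capacity is only $O(\log^2\ell)$. Second, we compare block lengths to show that capacity responds to a small change of the background, and of the weight given to the variance, through a limiting convex function. Third, we show that the response is strictly positive for every nearly optimal input. This part adapts a coupling of Peres and Sly for perturbed lattices \cite{peres}.

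Section \ref{sec:model} describes the model, and Section \ref{sec:main} states the main result. Section \ref{sec:block} develops the block approximation, and Section \ref{sec:positive} proves positivity. Matching bounds on the code size are derived in Section \ref{sec:coding}, and Section \ref{sec:concl} concludes.

{\bf {\slshape Notation}:} Logarithms are natural, $\Phi$ is the standard normal distribution function, and $D(\cdot\|\cdot)$ is relative entropy. The distance between finite sets $y,y'$ is the size $|y\triangle y'|$ of their symmetric difference, and ``Lipschitz'' refers to this distance. Densities of random finite sets are taken with respect to $\sum_m dy_1\cdots dy_m/m!$. We write $A\lesssim B$ or $A=O(B)$ for bounds whose constants depend only on the channel parameters, unless stated otherwise. For a block of length $\ell$ we put $L\triangleq\log(\ell+2)$.

\section{System Model and Problem Formulation}\label{sec:model}

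\subsection{The Molecular Timing Channel}

The unit of time is one slot. It consists of a symbol interval of length $\theta\in(0,1)$ and a guard interval of length $1-\theta$. We assume the following.
\begin{enumerate}[label={\bf A\arabic*})]
\item The terminals share a clock, and release and arrival times are free of error.
\item Particles are identical and are absorbed on arrival.
\item The delays are independent, identically distributed, and independent of the input.
\item In slot $i$, one particle is released at a time $x_i\in[i,i+\theta]$.
\end{enumerate}
These are the first four assumptions of \cite{source}. The fifth, the finite lifetime, is dropped.

The input is $x=(x_0,\dots,x_{n-1})$, and $A_i$ denotes the arrival time of particle $i$. The output $Y$ is the unlabeled set of all arrival times in $[0,n)$. In the {\em empty medium}, nothing is released before time $0$. In the {\em loaded medium}, a particle was also released in each slot $i<0$, at an arbitrary fixed time $x_i\in[i,i+\theta]$.

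\begin{definition}[Code]
An $(n,M,\varepsilon)$ code consists of $M$ inputs and a decoder that recovers a uniformly chosen one of them from $Y$ with error probability at most $\varepsilon$. The largest such $M$ is denoted by $M^*_{\rm empty}(n,\varepsilon)$ or $M^*_{\rm loaded}(n,\varepsilon)$.
\end{definition}

\subsection{The Diffusion-Based Channel}

For $c>0$ and $p\in(0,1]$, the delay has density
\begin{align*}
f(t)=p\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)},\qquad t>0,
\end{align*}
and is infinite with probability $1-p$. We set $f(t)=0$ for $t\le0$. The case $p=1$ is one-dimensional diffusion. The case $p<1$ covers an absorbing sphere in three dimensions \cite{yilmaz}. Let $G(t)\triangleq\int_t^\infty f$, and let $S(t)\triangleq1-p+G(t)$ be the survival function. For $t\ge0$,
\begin{align}
f(t)\lesssim(1+t)^{-3/2},\qquad |f'(t)|\lesssim(1+t)^{-5/2},\qquad G(t)\asymp(1+t)^{-1/2}. \label{eq:tails}
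\end{align}
Furthermore, $f(t)\gtrsim t^{-3/2}$ for $t\ge1-\theta$, and $\sqrt t\,G(t)\to a\triangleq p\sqrt{2c/\pi}$.

\section{The Second-Order Rate of the DBMT Channel}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $c>0$, $\theta\in(0,1)$ and $p\in(0,1]$. There are constants $\C>0$ and $0<V_-\le V_+<\infty$, and a continuous concave function $\gamma:[V_-,V_+]\to(0,\infty)$, such that for every $\varepsilon\in(0,1)$:
\begin{align}
\log M^*_{\rm empty}(n,\varepsilon)&=n\C+\sqrt n\max_{V\in[V_-,V_+]}\Big\{\gamma(V)+\sqrt V\,\Phi^{-1}(\varepsilon)\Big\}+o(\sqrt n), \label{eq:empty}\\
\log M^*_{\rm loaded}(n,\varepsilon)&=n\C+\sqrt n\max_{V\in[V_-,V_+]}\sqrt V\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \label{eq:loaded}
\end{align}
\end{theorem}

The capacity $\C$, in nats per slot, is specified in \eqref{eq:C}. The other quantities are specified in \eqref{eq:Vpm} and \eqref{eq:gamma}. Equation \eqref{eq:loaded} is the normal approximation. Equation \eqref{eq:empty} is incompatible with \eqref{eq:normal} for any choice of dispersion, since its $\sqrt n$ coefficient is positive at $\varepsilon=1/2$ and slightly below.

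\begin{corollary}
The smallest error probability of a code with $\lceil e^{n\C}\rceil$ messages tends to $1/2$ in the loaded medium. In the empty medium it tends to
\begin{align*}
\Phi\Big(-\max_{V\in[V_-,V_+]}\gamma(V)/\sqrt V\Big)\in(0,\tfrac12).
\end{align*}
\end{corollary}

\begin{IEEEproof}
The coefficients of $\sqrt n$ in \eqref{eq:empty} and \eqref{eq:loaded} increase strictly with $\varepsilon$ and vanish at the stated values.
\end{IEEEproof}

\begin{rem}
If $V_-=V_+$, then \eqref{eq:empty} is the normal approximation shifted by a positive multiple of $\sqrt n$. We do not determine whether $V_-=V_+$. The corresponding quantities can differ even for discrete memoryless channels.
\end{rem}

\section{Block Approximation of the DBMT Channel}\label{sec:block}

\subsection{The Block Channel}

Particles from an infinite past arrive at time $t$ at a rate close to $G(t)$. The following channel replaces them by a Poisson process and allows for a deficit $b$.

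\begin{definition}[Block Channel]
For an integer $\ell\ge1$ and $0\le b\le G(\ell)/2$, the output of $W_{\ell,b}$ is the union of the output of the empty medium over $\ell$ slots and an independent Poisson process on $[0,\ell)$ of intensity $\beta(t)=G(t)-b$, called the background.
\end{definition}

Summing over partial matchings $\mathcal M$ between the particles and the points of $y$, the output density is:
\begin{align*}
w(y|x)=e^{-\int_0^\ell\beta}\sum_{\mathcal M}\ \prod_{(i,t)\in\mathcal M}f(t-x_i)\prod_{i\text{ unmatched}}S(\ell-x_i)\prod_{t\text{ unmatched}}\beta(t).
\end{align*}
Let $w^{(i)}$ be the output density when particle $i$ is omitted. Separating the terms according to the partner of an additional point $t$ gives:
\begin{align}
\pi(t)\triangleq\frac{w(y\cup\{t\}|x)}{w(y|x)}=\beta(t)+\sum_i\omega_if(t-x_i),\qquad \omega_i\triangleq\frac{w^{(i)}(y|x)}{w(y|x)}. \label{eq:pi}
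\end{align}

For an input law $P$, let $q_P(y)=\int w(y|x)\,dP(x)$ and $\imath_P(x,y)=\log(w(y|x)/q_P(y))$. Let $d_P(x)$ and $\sigma_P^2(x)$ be the mean and variance of $\imath_P(x,Y)$ under input $x$. Define:
\begin{align*}
I(P)\triangleq\E_P\,d_P(X),\qquad V(P)\triangleq\E_P\,\sigma^2_P(X),\qquad J_\ell(b,s)\triangleq\sup_P\{I(P)+sV(P)\},\qquad \C_\ell\triangleq J_\ell(0,0).
\end{align*}

\begin{lemma}\label{lem:lip}
For all $x$ and $P$, the function $\imath_P(x,\cdot)$ is $O(L)$-Lipschitz, and $\|\imath_P(x,Y)-d_P(x)\|_4\lesssim\sqrt\ell\,L$ under input $x$.
\end{lemma}

\begin{IEEEproof}
Since $w\ge S(\ell-x_i)w^{(i)}$, we have $\omega_i\le1/G(\ell)$. Hence $G(\ell)/2\le\pi(t)\lesssim1/G(\ell)$. The ratio $q_P(y\cup\{t\})/q_P(y)$ is a posterior average of $\pi(t)$ and obeys the same bounds. This proves the first claim. The number of background points has fourth-moment norm $O(\sqrt\ell)$, so deleting them changes $\imath_P$ by $O(\sqrt\ell L)$ in that norm. What remains is a function of $\ell$ independent delays with differences $O(L)$, and the bounded differences inequality applies.
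\end{IEEEproof}

We will use three elementary inequalities. First, for probability laws $\mu$ and $\nu$,
\begin{align}
\E_\mu|\log(d\mu/d\nu)|\le D(\mu\|\nu)+1. \label{eq:L1}
\end{align}
Second, if $Z$ and $Z'$ have centered fourth-moment norms $O(\sqrt\ell L)$, then the interpolation $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, applied to their centered difference, gives:
\begin{align}
|\Var Z-\Var Z'|\lesssim\ell^{5/6}L^2\,(\E|Z-Z'|)^{1/3}. \label{eq:var}
\end{align}
By concavity, \eqref{eq:var} may be applied for each input and then averaged. Third, call $(b,s)$ {\em admissible} for $\ell$ if $0\le b\le G(\ell)/2$ and $|s|\le\ell^{-2/3}$. For such $s$, any constant $K$ and all $\Delta\ge0$, maximizing over $\Delta$ shows that:
\begin{align}
K|s|\ell^{5/6}L^2\Delta^{1/3}-\Delta\le O(e_\ell(s)),\qquad e_\ell(s)\triangleq L^2+|s|\ell^{11/12}L^3. \label{eq:young}
\end{align}

\begin{lemma}\label{lem:eq}
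For admissible $(b,s)$ there is an input law $P$, called an {\em equalizer}, such that
\begin{align*}
d_P(x)+s\sigma_P^2(x)\le I(P)+sV(P)\quad\text{for all }x,
\end{align*}
with equality $P$-almost surely. It satisfies $I(P)+sV(P)\ge J_\ell(b,s)-O(e_\ell(s))$.
\end{lemma}

\begin{IEEEproof}
We use Ky Fan's inequality \cite{fan}. Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space. If $\varphi$ is continuous on $\mathcal P\times\mathcal P$, concave in its second argument and zero on the diagonal, then $\varphi(P,\cdot)\le0$ for some $P$.

Take the input laws with the weak topology, and $\varphi(P,P')=\int(d_P+s\sigma_P^2)\,d(P'-P)$. For some $K_\ell$ we have $w(y|x)\le K_\ell^{|y|}$ and $|\imath_P(x,y)|\le K_\ell(1+|y|)$. Dominated convergence therefore shows that the integrand is jointly continuous in $(P,x)$. The first claim follows by taking $P'$ to be a point mass.

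For any other law $P'$, let $\Delta=D(q_{P'}\|q_P)$. Then $I(P')=\E_{P'}d_P-\Delta$. By \eqref{eq:L1} and \eqref{eq:var}, $V(P')=\E_{P'}\sigma_P^2+O(\ell^{5/6}L^2(\Delta+1)^{1/3})$. The second claim now follows from the first and \eqref{eq:young}.
\end{IEEEproof}

\subsection{Decoupling the Blocks}

\begin{lemma}\label{lem:dec}
Let $W$ be the empty medium, the loaded medium, or $W_{n,b}$, over $n$ slots. Let $\bar b(t)$ equal $G(t)$, $0$, or $b$, respectively. Partition $[0,n)$ into blocks $\mathcal B_j=[t_j,t_j+\ell_j)$ with integer endpoints, and let $W'=\bigotimes_jW_{\ell_j,b_j}$. For every input $x$,
\begin{align}
D(W_x\|W'_x)\lesssim\sum_j\Big[\log(\ell_j+2)+\int_{\mathcal B_j}\frac{(\bar b(t)-b_j)^2}{G(t-t_j)}\,dt\Big], \label{eq:KL}
\end{align}
and the two outputs can be coupled so that
\begin{align}
\E|Y\triangle Y'|\lesssim\sum_j\Big[\ell_j^{1/4}+\int_{\mathcal B_j}|\bar b(t)-b_j|\,dt\Big]. \label{eq:couple}
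\end{align}
If $W=W_{n,b}$ and $b_j=b$, the outputs in the single block $\mathcal B_j$ can be coupled at expected distance $O(\log(n+2))$.
\end{lemma}

\begin{IEEEproof}
Call an arrival {\em local} if its particle was released in the same block, and {\em foreign} otherwise. Background points count as foreign. At time $t=t_j+u\in\mathcal B_j$, the intensity of foreign arrivals given the full labeled history is:
\begin{align*}
\Lambda(t)=\beta(t)+\sum_{i<t_j}1\{A_i\ge t\}\frac{f(t-x_i)}{S(t-x_i)},
\end{align*}
where $\beta=0$ if $W$ has no background. The summands are independent, so \eqref{eq:tails} gives:
\begin{align}
\Var\,\Lambda(t)\le\sum_{i<t_j}\frac{f(t-x_i)^2}{G(t-x_i)}\lesssim(1+u)^{-3/2},\qquad
\E\Lambda(t)=G(u)-\bar b(t)+O((1+u)^{-3/2}), \label{eq:Lambda}
\end{align}
where the second estimate follows by comparing $\sum_if(t-x_i)$ with an integral, with error at most $\int_u^\infty|f'|$. Under $W'$, the foreign intensity is $\beta'(t)=G(u)-b_j\ge G(u)/2$.

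Now mark each local arrival by its particle, and give all foreign arrivals one common mark. We use two standard facts \cite{jacod,bremaud}. The intensities of a marked point process relative to its own history determine its law. The relative entropy between laws with intensities $\lambda$ and $\lambda'$ is $\E\int(\lambda\log(\lambda/\lambda')-\lambda+\lambda')$, summed over the marks.

Local arrivals have the same intensities under $W$ and $W'$. Under $W$, the foreign intensity relative to the marked history is a conditional expectation of $\Lambda$. The integrand above is at most $(\lambda-\lambda')^2/\lambda'$. Jensen's inequality and data processing thus give $D(W_x\|W'_x)\le\E\int(\Lambda-\beta')^2/\beta'$, and \eqref{eq:KL} follows from \eqref{eq:Lambda}.

For the coupling, keep each foreign point with probability $\min(1,\beta'/\Lambda)$ and add new points with intensity $(\beta'-\Lambda)^+$. The resulting marked process has the intensities of $W'$, and hence its law. The expected number of changes is $\E\int|\Lambda-\beta'|$, which gives \eqref{eq:couple}.

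Finally, within one block the local and foreign arrivals are independent. An earlier particle $i$ lands in $\mathcal B_j$ with probability $p_i\lesssim(t_j-i)^{-1/2}$. The usual Bernoulli--Poisson coupling replaces it by a Poisson process with the same mean measure, at expected distance at most $p_i^2$. These distances sum to $O(\log(n+2))$. By \eqref{eq:Lambda}, correcting the total intensity to $\beta'$ costs $O(1)$ more.
\end{IEEEproof}

\begin{lemma}\label{lem:add}
If $\ell=\ell_0+\ell_1$ and $(b,s)$ is admissible for $\ell$, then
\begin{align*}
J_\ell(b,s)=J_{\ell_0}(b,s)+J_{\ell_1}(b,s)+O(e_\ell(s)).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{lem:dec} to $W=W_{\ell,b}$ and $W'=W_{\ell_0,b}\otimes W_{\ell_1,b}$, and let $w'$ be the density of $W'$. Let $P,P_0,P_1$ be any input laws for the whole block and its two parts. Put $\imath'=\imath_{P_0}+\imath_{P_1}$, $q'=q_{P_0}\otimes q_{P_1}$ and $\Delta=D(q_P\|q')$. Then
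\begin{align*}
\imath_P=\imath'+\log(w/w')-\log(q_P/q').
\end{align*}
The mean of $\imath'(x,Y)$ depends only on the two block marginals. By Lemma \ref{lem:lip} and the last part of Lemma \ref{lem:dec}, it equals $d_{P_0}+d_{P_1}+O(L^2)$. The mean of $\log(w/w')$ is $O(L)$ by \eqref{eq:KL}. By \eqref{eq:L1} and \eqref{eq:couple}, $\E|\imath_P(X,Y)-\imath'(X,Y')|\lesssim\Delta+\ell^{1/4}L$. Using \eqref{eq:var}, we obtain:
\begin{align*}
I(P)+sV(P)=\sum_{j=0,1}\E_P\big[d_{P_j}+s\sigma^2_{P_j}\big]-\Delta+O\big(e_\ell(s)+|s|\ell^{5/6}L^2\Delta^{1/3}\big).
\end{align*}
Let $P_0$ and $P_1$ be equalizers. For arbitrary $P$, Lemma \ref{lem:eq} and \eqref{eq:young} give the upper bound. For $P=P_0\otimes P_1$, data processing and \eqref{eq:KL} give $\Delta\lesssim L$, and the lower bound follows.
\end{IEEEproof}

\begin{lemma}\label{lem:C}
There is a constant $\C>0$ such that
\begin{align}
\C_\ell=\ell\C+O(L^2). \label{eq:C}
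\end{align}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:add}, $\lim_r2^{-r}\C_{2^r\ell}$ exists, is within $O(L^2)$ of $\C_\ell$, and is additive in $\ell$. It therefore equals $\ell\C$ for some $\C$.

For positivity, take the $X_i$ independent and uniform on $\{i,i+\theta\}$, so that $I(X;Y)\ge\sum_iI(X_i;Y)$. Given $X_i$, slot $i$ has no arrival with probability $S(i+1-X_i)$ times a factor that does not depend on $X_i$. This factor is bounded below, because the earlier particles land in the slot with probabilities that are at most $G(1-\theta)<1$ and have bounded sum. Since $S(1)\ne S(1-\theta)$, we get $I(X_i;Y)\gtrsim1$.
\end{IEEEproof}

\subsection{Characterizing $J_\ell(b,s)$}

For the channel $W_{\ell,0}$, define the {\em interference cost} of an input law by:
\begin{align}
\Gamma(P)\triangleq\int_0^\ell\E\big[\imath_P(X,Y)-\imath_P(X,Y\cup\{t\})\big]dt=\int_0^\ell\E\big[\log\E[\pi(t)|Y]-\log\pi(t)\big]dt. \label{eq:Gamma}
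\end{align}
By Jensen's inequality and Lemma \ref{lem:lip}, $0\le\Gamma(P)\lesssim\ell L$. With all three terms evaluated for $W_{\ell,0}$, let
\begin{align*}
H_\ell(b,s)\triangleq\sup_P\{I(P)+b\,\Gamma(P)+sV(P)\}.
\end{align*}
This function is continuous, convex, and nondecreasing in each variable.

\begin{lemma}\label{lem:lin}
For large $\ell$, $0\le b\le\ell^{-7/8}$ and $|s|\le\ell^{-7/8}$, we have $J_\ell(b,s)=H_\ell(b,s)+O(L^3)$.
\end{lemma}

\begin{IEEEproof}
Fix $P$, and indicate the deficit by a subscript. For every input, the relative entropy of the output $Y_b$ with respect to $Y_0$ is at most $\int_0^\ell b^2/G\lesssim1$. By data processing and \eqref{eq:L1},
\begin{align}
\E|\imath_b(X,Y_b)-\imath_0(X,Y_b)|\lesssim1. \label{eq:same}
\end{align}
The output $Y_0$ is obtained from $Y_b$ by adding $b\ell\le\ell^{1/8}$ points on average. Hence Lemma \ref{lem:lip} and \eqref{eq:var} give $V_b(P)=V_0(P)+O(\ell^{7/8}L^3)$.

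Next, split the background into a part of intensity $G(t)-G(\ell)$ and $N$ uniform points, where $N$ is Poisson with mean $\mu=(G(\ell)-b)\ell\gtrsim\sqrt\ell$. Then $\E\,\imath_0(X,Y_b)=\E g(N)\triangleq F(\mu)$, where $g$ does not depend on $b$ and has increments $O(L)$. Differentiating the Poisson weights gives:
\begin{align*}
F'(\mu)=\E[g(N+1)-g(N)],\qquad F''(\mu)=\mu^{-1}\E[(g(N+1)-g(N))(N-\mu)]=O(L\ell^{-1/4}).
\end{align*}
At $b=0$ we have $F'=-\Gamma(P)/\ell$. Since $(b\ell)^2\le\ell^{1/4}$, Taylor's formula and \eqref{eq:same} give $I_b(P)=I_0(P)+b\Gamma(P)+O(L)$.
\end{IEEEproof}

\begin{theorem}\label{thm:h}
There is a function $h$ on $[0,\infty)\times\mathbb R$ that is convex, positively homogeneous, Lipschitz continuous, and nondecreasing in each variable, with the following property. As $\ell\to\infty$ through powers of two, uniformly over admissible $(b,s)$,
\begin{align}
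J_\ell(b,s)=\ell\C+\ell\,h(b,s)+o\big(\ell b+\ell|s|+\ell^{1/8}\big). \label{eq:h}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $\rho_r=2^{-7r/8}$ and $\eta_r=r^32^{-r/12}$, with $r$ large. For $z\in\mathcal Q\triangleq[0,1]\times[-1,1]$, define:
\begin{align}
h_r(z)\triangleq\frac{H_{2^r}(\rho_rz)-\C_{2^r}}{2^r\rho_r}. \label{eq:hr}
\end{align}
Suppose that $\ell\ge2^r$ is a power of two and that $\rho_rz$ is admissible for $\ell$. It is then admissible for all smaller lengths. Summing Lemma \ref{lem:add} over the doublings from $2^r$ to $\ell$, and then using Lemmas \ref{lem:C} and \ref{lem:lin} at length $2^r$, gives:
\begin{align}
J_\ell(\rho_rz)/\ell-\C=\rho_r\big(h_r(z)+O(\eta_r)\big). \label{eq:scale}
\end{align}
Apply \eqref{eq:scale} to $J_{2^{r+1}}(\rho_{r+1}z)$, once with index $r$ and once with index $r+1$. This yields:
\begin{align}
h_{r+1}(z)=h_r(\rho_1z)/\rho_1+O(\eta_r)\le h_r(z)+O(\eta_r), \label{eq:mono}
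\end{align}
where the inequality follows from convexity and $h_r(0)=0$.

Thus $h_r+K\sum_{j\ge r}\eta_j$ decreases in $r$ for a suitable constant $K$. It is bounded below, since $h_r(z)\ge h_r(0,-1)\ge-h_r(0,1)$. So $h_r$ converges to a finite function $h$, which is convex and nondecreasing. By \eqref{eq:mono}, $h(\rho_1z)=\rho_1h(z)$. A convex function with this property and $h(0)=0$ is linear on the segment $[0,z]$. Hence $h$ extends to a positively homogeneous, subadditive function on the half-plane. Monotonicity and subadditivity make it Lipschitz continuous, with constants $h(1,0)$ and $h(0,1)$ in the two variables. By Dini's theorem, $h_r\to h$ uniformly on $\mathcal Q$.

Finally, given $\ell$ and admissible $(b,s)$, take the largest $r$ with $\rho_r\ge\max(b,|s|,\ell^{-7/8})$. Then $2^r\le\ell$, and $r\to\infty$ uniformly as $\ell\to\infty$. So \eqref{eq:scale} gives \eqref{eq:h}.
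\end{IEEEproof}

The dispersions in Theorem \ref{thm:main} are:
\begin{align}
V_-\triangleq-h(0,-1),\qquad V_+\triangleq h(0,1). \label{eq:Vpm}
\end{align}
Convexity gives $V_-\le V_+$.

\section{Bounds on the Dispersion and the Interference Cost}\label{sec:positive}

Throughout this section the channel is $W_{\ell,0}$.

\begin{theorem}\label{thm:pos}
There is $\kappa>0$ such that, for all large $\ell$, every input law with $I(P)\ge\C_\ell-\ell^{1/4}$ satisfies $V(P)\ge\kappa\ell$ and $\Gamma(P)\ge\kappa\ell$. Consequently,
\begin{align}
V_-\ge\kappa,\qquad h(b,s)\ge h(0,s)+\kappa b. \label{eq:pos}
\end{align}
\end{theorem}

The proof uses three lemmas. We show that a nearly optimal input cannot be estimated accurately from the output, whereas a small $\Gamma(P)$ would allow it to be read off from \eqref{eq:pi}.

Group the first $NR$ slots into $N=\lfloor\ell/R\rfloor$ {\em windows} of $R$ slots each. For a set $\cS$ of windows, let $Y_{-\cS}$ be the output without the particles released in those windows.

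\begin{lemma}\label{lem:refill}
There is an $R$, independent of $\ell$, such that $I(X;Y_{-\cS})\le\C_\ell-|\cS|R\C/2$ for every input law and every $\cS$.
\end{lemma}

\begin{IEEEproof}
Refill each window $\mathcal B\in\cS$ with an independent input that is optimal for $W_{R,0}$. Let $Y_{\mathcal B}$ be the arrivals of its particles in $[0,\ell)$. By data processing, they carry at least $\C_R$ nats about that input. Let $\tilde Y=Y_{-\cS}\cup\bigcup_{\mathcal B}Y_{\mathcal B}$ be the new output. If $Z$ is discrete and $(\tilde Y,Z)$ determines every $Y_{\mathcal B}$, then independence gives:
\begin{align*}
I(X;Y_{-\cS})+|\cS|\C_R\le\C_\ell+H(Z),
\end{align*}
where $H(Z)$ is the entropy of $Z$.

For each $\mathcal B$, let $Z$ list the points of $Y_{\mathcal B}\triangle(\tilde Y\cap\mathcal B)$. A point is named by the offset $m$ of its slot from the start of $\mathcal B$ and by its rank $k$ among the points of $\tilde Y$ in that slot. A prefix code does this in $O(\log(m+2)+k)$ bits. Given that one point falls in a slot, the expected number of others there is $O(1)$. The expected number of listed points at offset $m$ is $O((1+m)^{-1/2})$ for $m<R$, and $O(\sum_{i=0}^{R-1}(m-i)^{-3/2})$ for $m\ge R$. Summing over $m$ gives $H(Z)\lesssim|\cS|\sqrt R\log R$. By \eqref{eq:C}, any large $R$ suffices.
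\end{IEEEproof}

\begin{lemma}\label{lem:uncertain}
For large $\ell$, if $I(P)\ge\C_\ell-\ell^{1/4}$, then $V(P)\gtrsim\ell$ and $u\triangleq\ell^{-1}\sum_i\E\,\Var(X_i|Y)\gtrsim1$.
\end{lemma}

\begin{IEEEproof}
Choose $\alpha\in(0,1/2]$ with $f\ge\alpha$ on $[1-\theta,2]$. Each $A_i$ can be generated so that, with probability $\alpha$, it is drawn uniformly from $[i+1,i+2]$ regardless of $x_i$. Call a window {\em blank} if this happens to all of its particles. Windows are blank independently, with probability $\alpha^R$.

Let $\cS$ contain each window independently with probability $\zeta=N^{-2/3}$. Let $Y^*$ be the output when the windows in $\cS$ are forced to be blank. This only raises the probability of a blank window by at most $\zeta$. Hence, for every input, the chi-squared divergence of $Y^*$ from $Y$ satisfies:
\begin{align}
\chi^2\le(1+\zeta^2\alpha^{-R})^N-1\lesssim N\zeta^2=o(1). \label{eq:chi}
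\end{align}
Also, $Y^*$ can be generated from $(\cS,Y_{-\cS})$ and independent randomness. Since $\zeta N=N^{1/3}\gg\ell^{1/4}$, Lemma \ref{lem:refill} gives:
\begin{align}
I(X;Y^*)\le I(X;Y_{-\cS}|\cS)\le I(P)-\zeta NR\C/4. \label{eq:drop}
\end{align}

We first bound $V(P)$. Since $\int e^{\imath_P(x,y)}dP(x)=1$ for all $y$, we have $\E\,\imath_P(X,Y^*)\le I(X;Y^*)$. By \eqref{eq:drop}, the Cauchy--Schwarz inequality and \eqref{eq:chi},
\begin{align*}
\zeta N\lesssim\E\,\imath_P(X,Y)-\E\,\imath_P(X,Y^*)\lesssim\sqrt{V(P)\,N\zeta^2}.
\end{align*}
Thus $V(P)\gtrsim\ell$.

To bound $u$, let $\hat x_i(y)=\E[X_i|Y=y]$ and $\tau_i^2=\E[(X_i-\hat x_i(Y^*))^2|\cS]$. Write $i\in\cS$ if slot $i$ lies in a window of $\cS$. By \eqref{eq:chi}, $\E\sum_i\tau_i^2\le\ell(u+o(1))$. Given $X$, $Y^*$ and the set of blank windows, a window belongs to $\cS$ with probability at most $\zeta\alpha^{-R}$. Therefore,
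\begin{align}
\E\sum_{i\in\cS}\tau_i^2\lesssim\zeta\ell\,(u+o(1)). \label{eq:tau}
\end{align}

For fixed $\cS$ and $i\in\cS$, we claim that $I(X_i;A_i|Y_{-\cS})\lesssim\tau_i$. Losing the particle only reduces information, so for this bound we may take its delay density $f$ to have $p=1$. Let $g$ be the probability density proportional to $(1+|t|)^{-3/2}$, and let $f_\tau=(1-\tau)f+\tau g$ for $0<\tau\le1$. For $|v|\le1$, bounding relative entropy by chi-squared divergence and using \eqref{eq:tails} gives:
\begin{align*}
D(f(\cdot-v)\|f_\tau)\le2\int\frac{(f(\cdot-v)-f)^2+\tau^2(f-g)^2}{\tau g}\lesssim\frac{v^2}{\tau}+\tau.
\end{align*}
Condition also on the independent randomness in $Y^*$, and use $f_\tau(\cdot-\hat x_i(Y^*))$ as a reference law for $A_i$. Letting $\tau\downarrow\tau_i$ proves the claim.

The arrivals are independent given $X$, so $I(P)\le I(X;Y_{-\cS})+\sum_{i\in\cS}I(X_i;A_i|Y_{-\cS})$. Average over $\cS$ and use \eqref{eq:drop}, the claim, Cauchy--Schwarz and \eqref{eq:tau}. This gives $\zeta N\lesssim\zeta\ell\sqrt{u+o(1)}$, so $u\gtrsim1$.
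\end{IEEEproof}

The next lemma shows that the weights in \eqref{eq:pi} are rarely small. Its proof is a one-sided, finite version of the dyadic construction in \cite[proof of Theorem 3.1]{peres}.

\begin{lemma}\label{lem:weights}
For every $\delta>0$ there is $\eta>0$ such that $\Pr\{\omega_i<\eta\}\le\delta$ for all large $\ell$, every input $x$, and all $\delta\ell\le i\le(1-\delta)\ell$.
\end{lemma}

\begin{IEEEproof}
Let $Y^{(i)}$ be the output without particle $i$, and let $\mathcal E=\{y:w^{(i)}(y|x)<\eta w(y|x)\}$. Then $\Pr\{Y^{(i)}\in\mathcal E\}\le\eta$, and we must bound $\Pr\{Y\in\mathcal E\}$.

Let $\mathcal D_j=[i,i+2^j)$. Let $j_0$ be a large constant, and let $j_1$ be the largest integer with $2^{j_1}\le\delta\ell$. For $j_0\le j<j_1$, each of the $2^j$ particles from slots $i-2^{j+1},\dots,i-2^j-1$ has arrival density $\gtrsim2^{-3j/2}$ on $\mathcal D_{j+1}$. Hence, for a constant $\alpha'>0$, it can be generated so that with probability $\alpha'2^{-j/2}$ it tosses a fair coin. It then lands uniformly in $\mathcal D_j$ on heads, and uniformly in $\mathcal D_{j+1}$ on tails. Let $M_j$ be the number of tosses and $K_j$ the number of heads. The background contains, as an independent component, $K_*$ uniform points of $\mathcal D_{j_1}$, where $K_*$ is Poisson with mean $\mu=2^{j_1}G(\ell)\to\infty$.

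Raising $K_j$ by one replaces a uniform point of $\mathcal D_{j+1}$ by one of $\mathcal D_j$. So raising all the $K_j$ and $K_*$ by one has exactly the effect of adding a single uniform point $U\in\mathcal D_{j_0}$ to $Y^{(i)}$.

Let $\mathcal G$ be the event that $K_*+1\le2\mu$ and that, for all $j$, $M_j\ge\alpha'2^{j/2}/2$ and $|K_j-M_j/2|\le M_j^{3/4}$. By Chebyshev's inequality, $\Pr\{\mathcal G^c\}\le O(2^{-j_0/4})+o(1)$. Condition on which particles toss a coin. On $\mathcal G$, the probability of the counts divided by the probability of the raised counts is:
\begin{align*}
\frac{K_*+1}{\mu}\prod_j\frac{K_j+1}{M_j-K_j}\le2\prod_{j\ge j_0}\big(1+O(2^{-j/8})\big)\le3
\end{align*}
for large $j_0$. Raising the counts is injective, so $\Pr\{Y^{(i)}\cup\{U\}\in\mathcal E,\ \mathcal G\}\le3\eta$.

On $\mathcal D_{j_0}$, the density of $A_i$ is at most $2^{j_0}\max f$ times that of $U$. If $A_i=\infty$, then $Y=Y^{(i)}$. Therefore,
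\begin{align*}
\Pr\{Y\in\mathcal E\}\le\Pr\{\mathcal G^c\}+G(2^{j_0}-1)+\eta+3\eta\,2^{j_0}\max f.
\end{align*}
Choose $j_0$ large and then $\eta$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pos}]
The bound on $V(P)$ is in Lemma \ref{lem:uncertain}. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and use primes for quantities evaluated at $(X',Y)$. By \eqref{eq:Gamma} and Jensen's inequality,
\begin{align}
\Gamma(P)\ge\int_0^\ell\E\log\frac{\pi+\pi'}{2\sqrt{\pi\pi'}}\,dt\ge\frac12\int_0^\ell\E\Big(\frac{\pi-\pi'}{\pi+\pi'}\Big)^2dt. \label{eq:jensen}
\end{align}
Let $\xi_i=X_i-i$, and choose the slot $i$ uniformly at random. Since $\E(\xi_i-\xi_i')^2=2u\gtrsim1$, there is a constant $\delta>0$ with $\Pr\{|\xi_i-\xi_i'|\ge\delta\}\ge6\delta$. Take $\eta$ from Lemma \ref{lem:weights}. With probability at least $3\delta-o(1)$,
\begin{align}
\delta\ell\le i\le(1-\delta)\ell\qquad\text{and}\qquad\omega_i|\xi_i-\xi_i'|\ge\eta\delta. \label{eq:event}
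\end{align}

We now invert the convolution in \eqref{eq:pi}. The Fourier transform of $f$ has modulus $pe^{-\sqrt{c|\cdot|}}$ and so has no zeros. By Wiener's theorem \cite{wiener}, the functions $x\mapsto\int\phi(t)f(t-x)\,dt$, with $\phi$ continuous and compactly supported, are therefore dense in $L^1(\mathbb R)$. Put $\lambda=(1-\theta)/2$. For $\nu=0,1$, approximate $x^\nu1\{-\lambda\le x\le\theta+\lambda\}$ in this way, and then average both functions over shifts in $[-\lambda,\lambda]$. The averaged target equals $x^\nu$ on $[0,\theta]$ and vanishes on all other symbol intervals. For the averaged error, the sum of its suprema over the slots is at most a constant times the original $L^1$ error. We thus obtain a constant $B\ge1$ and functions $\phi_0,\phi_1$, bounded by $B$ and supported in $[-B,B]$, with:
\begin{align*}
\sum_{k\in\mathbb Z}\ \sup_{x\in[k,k+\theta]}\Big|\int\phi_\nu(t)f(t-x)\,dt-x^\nu1\{k=0\}\Big|\le\frac{\eta\delta^2}{8}.
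\end{align*}

For $i$ in the range of \eqref{eq:event} and large $\ell$, the interval $[i-B,i+B]$ lies in $[0,\ell)$. Since $\E\omega_k=1$ for every $k$, \eqref{eq:pi} shows that $\int\phi_\nu(t-i)(\pi(t)-G(t))\,dt$ differs from $\omega_i\xi_i^\nu$ by at most $\eta\delta^2/8$ in absolute mean. The same holds with primes. Hence,
\begin{align*}
\omega_i|\xi_i-\xi_i'|\le|\omega_i\xi_i-\omega_i'\xi_i'|+|\omega_i-\omega_i'|\le2B\int_{i-B}^{i+B}|\pi-\pi'|\,dt+Z_i,
\end{align*}
where $Z_i\ge0$ and $\E Z_i\le\eta\delta^2/2$. By Markov's inequality, $Z_i\le\eta\delta/2$ except with probability $\delta$. Likewise, $\sup_{|t-i|\le B}(\pi+\pi')$ has mean $O(B)$ by \eqref{eq:pi}, so it is at most a constant $B'$ except with probability $\delta/2$. Together with \eqref{eq:event}, this shows that with probability at least $\delta$,
\begin{align*}
\int_{i-B}^{i+B}\frac{|\pi-\pi'|}{\pi+\pi'}\,dt\ge\frac{\eta\delta}{4BB'}.
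\end{align*}
Apply Cauchy--Schwarz and sum over $i$. Each $t$ is counted at most $2B+1$ times, so \eqref{eq:jensen} gives $\Gamma(P)\gtrsim\ell$.

Finally, let $|s|\le1$. Since $V(P)\lesssim\ell L^2$ for all $P$, any law within $1$ of the supremum $H_\ell(0,s\ell^{-7/8})$ has $I(P)\ge\C_\ell-O(\ell^{1/8}L^2)$. Both bounds apply to such a law. Substituting it in \eqref{eq:hr}, passing to the limit and using homogeneity gives \eqref{eq:pos}.
\end{IEEEproof}

\section{Bounds on the Code Size}\label{sec:coding}

We now prove Theorem \ref{thm:main}. In the empty medium, the deficit at time $nt$ is about $a/\sqrt{nt}$. Accordingly, define:
\begin{align}
\Psi(v)\triangleq\int_0^1h(a/\sqrt t,\,v)\,dt,\qquad\gamma(V)\triangleq\inf_{v\in\mathbb R}\{\Psi(v)-vV\}. \label{eq:gamma}
\end{align}
The function $\Psi$ is convex, with Lipschitz constant $V_+$. By \eqref{eq:pos} and subadditivity,
\begin{align*}
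2a\kappa\le\Psi(v)-\max(vV_-,vV_+)\le2a\,h(1,0).
\end{align*}
Hence $\gamma=-\infty$ outside $[V_-,V_+]$, and $2a\kappa\le\gamma\le2ah(1,0)$ on that interval. There it is concave and upper semicontinuous, and so continuous. Let
\begin{align*}
\psi(z)\triangleq\max_{V\in[V_-,V_+]}\{\gamma(V)+z\sqrt V\},
\end{align*}
which is continuous in $z$. For the loaded medium we replace $a$ by $0$, which makes $\gamma$ vanish on $[V_-,V_+]$. In both cases it remains to show that $\log M^*=n\C+\sqrt n\,\psi(\Phi^{-1}(\varepsilon))+o(\sqrt n)$.

\subsection{Reduction to Independent Blocks}

Let $\ell$ be the power of two in $[n^{0.7},2n^{0.7})$. Partition $[0,n)$ into a first block of length $\ell_0\le\ell$ and $k\le n^{0.3}$ further blocks of length $\ell$. Put $b_0=0$. For $j\ge1$, put $b_j=\min(G(t_j),G(\ell)/2)$ in the empty medium, and $b_j=0$ in the loaded medium.

In the empty medium, $|\bar b(t)-b_j|\lesssim\ell^{-1/2}j^{-3/2}$ on $\mathcal B_j$, except on a bounded number of initial blocks, where it is at most $G(t-t_j)$. So the integrals in \eqref{eq:KL} and \eqref{eq:couple} sum to $O(\sqrt\ell)$. In both media we get:
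\begin{align}
D(W_x\|W_x')+\E|Y\triangle Y'|\lesssim k\ell^{1/4}+\sqrt\ell\lesssim n^{0.475}. \label{eq:small}
\end{align}

For fixed $v$ and large $n$, the pairs $(b_j,v/\sqrt n)$ are admissible, and $\sum_je_{\ell_j}(v/\sqrt n)=o(\sqrt n)$. Moreover,
\begin{align}
\sum_jJ_{\ell_j}(b_j,v/\sqrt n)=n\C+\sqrt n\,\Psi(v)+o(\sqrt n). \label{eq:sum}
\end{align}
Indeed, the first block contributes $\ell_0\C+o(\sqrt n)$ by Lemmas \ref{lem:lip} and \ref{lem:C}. For the others, Theorem \ref{thm:h} gives $k\ell\C+\sqrt n\sum_j(\ell/n)h(\sqrt n\,b_j,v)+o(\sqrt n)$. The last sum tends to $\Psi(v)$ by dominated convergence, since $b_j\lesssim t^{-1/2}$ for $t\in\mathcal B_j$.

Given input laws $P_j$ for the channels $W_{\ell_j,b_j}$, write $x^j,y^j$ for the parts of $x,y$ in block $j$, and let $q=\bigotimes_jq_{P_j}$. Define:
\begin{align*}
T(x,y)\triangleq\sum_j\imath_{P_j}(x^j,y^j),\qquad m(x)\triangleq\frac{\sum_jd_{P_j}(x^j)-n\C}{\sqrt n},\qquad U(x)\triangleq\frac1n\sum_j\sigma^2_{P_j}(x^j).
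\end{align*}

\begin{lemma}\label{lem:clt}
Fix $z\in\mathbb R$ and $\delta>0$. Let $Y$ be the true output under input $x$, and let $Z$ be either $T(x,Y)$ or $\log(dW_x/dq)(Y)$. Uniformly in $x$ and in the laws $P_j$,
\begin{align*}
\Pr\Big\{\tfrac{Z-n\C}{\sqrt n}\le m(x)+z\sqrt{U(x)}+\delta\Big\}&\ge\Phi(z)-o(1),\\
\Pr\Big\{\tfrac{Z-n\C}{\sqrt n}\le m(x)+z\sqrt{U(x)}-\delta\Big\}&\le\Phi(z)+o(1).
\end{align*}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:lip}, \eqref{eq:L1} and \eqref{eq:small}, $\E|Z-T(x,Y')|=o(\sqrt n)$. The variable $T(x,Y')$ is a sum of independent terms whose centered third absolute moments add up to $O(k\ell^{3/2}L^3)=o(n^{3/2})$. Lindeberg's replacement argument, applied to a smooth step function of width $\delta/4$, gives both bounds. It requires no lower bound on $U(x)$.
\end{IEEEproof}

\subsection{Upper Bound}

Fix $z$ with $\Phi(z)>\varepsilon$, and fix $\delta>0$. There are a finite set $\mathcal T\subset\mathbb R$ and $\delta'>0$ such that, for $m\in\mathbb R$ and $U\ge0$,
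\begin{align}
m+vU\le\Psi(v)+\delta'\ \text{ for all }v\in\mathcal T\quad\Longrightarrow\quad m+z\sqrt U\le\psi(z)+\delta. \label{eq:grid}
\end{align}
To see this, suppose otherwise, and let $\mathcal T\ni1$ increase to the rationals while $\delta'\downarrow0$. The constraint at $v=1$ keeps the counterexamples bounded. A limit point satisfies $m\le\gamma(U)$ and $m+z\sqrt U\ge\psi(z)+\delta$, which is impossible.

For $v\in\mathcal T$, let $P_{j,v}$ be an equalizer for $(b_j,s)$ with $s=v/\sqrt n$. Let $P_j$ be the average of these laws. Then $\imath_{P_{j,v}}+\log|\mathcal T|-\imath_{P_j}\ge0$. Let $\Delta$ be its mean under a given input. Applying \eqref{eq:var} and \eqref{eq:young} with this $\Delta$, and then Lemma \ref{lem:eq}, gives:
\begin{align*}
d_{P_j}(x^j)+s\sigma_{P_j}^2(x^j)\le J_{\ell_j}(b_j,s)+\log|\mathcal T|+O(e_{\ell_j}(s)).
\end{align*}
Summing over $j$ and using \eqref{eq:sum}, we get $m(x)+vU(x)\le\Psi(v)+o(1)$, uniformly in $x$ and $v\in\mathcal T$.

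Put $\xi=n\C+\sqrt n(\psi(z)+2\delta)$. Every $(n,M,\varepsilon)$ code satisfies the standard converse bound \cite{hayashi,ppv}:
\begin{align*}
\varepsilon\ge\inf_x\Pr\{\log(dW_x/dq)(Y)\le\xi\}-e^\xi/M.
\end{align*}
By \eqref{eq:grid} and Lemma \ref{lem:clt}, the infimum is at least $\Phi(z)-o(1)$. Hence $\log M\le\xi+O(1)$, with a constant depending on $z$ and $\varepsilon$. Letting $\delta\downarrow0$ and $z\downarrow\Phi^{-1}(\varepsilon)$ proves the upper bound.

\subsection{Lower Bound}

Fix $z$ with $\Phi(z)<\varepsilon$, and fix $\delta>0$. Let $V\in(V_-,V_+)$, or let $V$ be the common value if $V_-=V_+$. The convex function $\Psi(v)-vV$ tends to infinity at both ends in the first case, and is bounded, hence constant, in the second. So it attains its minimum $\gamma(V)$ at some $v$.

For a family of laws $(P_j)$, let $\bar m=\E m(X)$ and $\bar U=\E U(X)$, where $X\sim\bigotimes_jP_j$. By \eqref{eq:sum}, every family satisfies, for each fixed $v'$,
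\begin{align}
\bar m+v'\bar U\le\Psi(v')+o(1). \label{eq:any}
\end{align}
Let $P_j^\pm$ be equalizers for $(b_j,(v\pm\delta)/\sqrt n)$. By Lemma \ref{lem:eq}, these two families attain equality in \eqref{eq:any} at $v'=v\pm\delta$. Comparing with $v'=v$ and using the minimality of $v$ gives $\bar U^+\ge V-o(1)$ and $\bar U^-\le V+o(1)$. Comparing with $v'=v\pm\delta+1$ gives $\bar U^\pm\le V_++o(1)$. It follows that
\begin{align*}
\bar m^\pm+v\bar U^\pm\ge\Psi(v)-2\delta V_+-o(1).
\end{align*}

The gaps $J_{\ell_j}(b_j,v/\sqrt n)-I(P_j^\pm)-vV(P_j^\pm)/\sqrt n$ are nonnegative. By the last display, they sum to at most $(2\delta V_++o(1))\sqrt n$ for either family. They therefore sum to at most twice this amount for any hybrid of the two families. Changing from $P_j^-$ to $P_j^+$ one block at a time moves $\bar U$ in steps of size $O(\ell L^2/n)=o(1)$. Hence some hybrid has:
\begin{align*}
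\bar U=V+o(1),\qquad\bar m\ge\gamma(V)-4\delta V_+-o(1).
\end{align*}

For this hybrid, $\Var\,U(X)\lesssim k\ell^2L^4/n^2=o(1)$. By the equality in Lemma \ref{lem:eq}, each $d_{P_j}(X^j)$ is almost surely a constant minus $(v\pm\delta)\sigma^2_{P_j}(X^j)/\sqrt n$. So $\Var\,m(X)=o(1)$ as well. Put
\begin{align*}
\xi=n\C+\sqrt n\big(\gamma(V)+z\sqrt V-(4V_++2)\delta\big).
\end{align*}
Lemma \ref{lem:clt} now gives $\Pr\{T(X,Y)\le\xi\}\le\Phi(z)+o(1)$.

Draw $M=\lfloor e^\xi/n\rfloor$ codewords independently from the hybrid law. Decode to the unique codeword with $T(x,Y)>\xi$, if there is one. Since $\E e^{T(X,y)}=1$ for every fixed $y$, an incorrect codeword passes this test with probability at most $e^{-\xi}$. The average error probability is thus at most $\Phi(z)+o(1)$, which is below $\varepsilon$ for large $n$. Let $\delta\downarrow0$ and $z\uparrow\Phi^{-1}(\varepsilon)$, and take the supremum over $V$, using the continuity of $\gamma$. This proves the lower bound and completes the proof of Theorem \ref{thm:main}.

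\section{Conclusions}\label{sec:concl}

We characterized the second-order coding rate of the slotted single-particle DBMT channel without particle degradation. The initial state of the medium has no effect on the capacity, but it changes the $\sqrt n$ term. A loaded medium obeys the normal approximation. An empty medium does strictly better at every error probability, and can be used at capacity with a limiting error probability below one half. It remains open whether $V_-=V_+$, and how the law changes when the transmitter may vary the number of particles per slot.

\end{document}
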